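# The price of nudging the particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nudged particle filter moves $M$ of its $N$ particles towards the current observation and leaves the weights uncorrected. For a fixed data record, this is known to preserve the Monte Carlo rate whenever $M\le\sqrt N$. We ask whether nudging is still free when the data are generated by the model and the filter is left running. It is not, because rare observations allow the nudged particles to capture all the weight. We determine the cost exactly for linear-Gaussian models with linear nudging. If $M=N^\beta$ with $\beta\le1/2$, the mean squared error is $N^{-\min\{1,(1-\beta)\lambda/(\lambda-1)\}+o(1)}$, where $\lambda>1$ is an explicit variance ratio. Hence the Monte Carlo exponent survives if and only if $\beta\le1/\lambda$. This law holds at every finite horizon and, for fully observed contracting signals, uniformly over time. We also find the stability threshold of the algorithm for every fixed $N$. In particular, a single gradient-nudged particle can make the filter diverge almost surely on a stable model, however large $N$ is.

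## 1 Introduction

### 1.1 Background

The bootstrap particle filter (BPF) of Gordon et al. (1993) approximates the posterior distribution of a hidden Markov signal by $N$ weighted samples. It performs poorly when few samples land near the observations. A remedy from geophysics, called *nudging*, is to push the samples towards the data (Hoke and Anthes, 1976). Within particle filters, this displacement is traditionally compensated in the weights (van Leeuwen, 2010).

The nudged particle filter (NuPF) of Akyildiz and Míguez (2020) omits the compensation and limits the number $M$ of displaced particles instead. These authors prove that, for fixed observations and $M\le\sqrt N$, the $L_p$ error is $O(N^{-1/2})$ whatever the displacement. They indicate that the bound is uniform over time if the signal is strongly mixing and the likelihoods are bounded away from zero. They also identify the NuPF with a BPF for an implicit, observation-driven model. González et al. (2024) prove that suitable step sizes increase the evidence of such models. Del Moral and Gerber (2026) bound the effect of a small nudge on the exact filter uniformly over time, under a condition on the data which Gaussian observations satisfy only on finite horizons.

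For filters without nudging, long-time results with random observations include time-average consistency (van Handel, 2009) and tightness of the asymptotic variance (Douc et al., 2014). In time-homogeneous non-compact models, Del Moral et al. (2026) obtain the rate $N^{-1/2}$ uniformly over time, while Caffarel et al. (2024) show that the particles can diverge when their free dynamics are unstable.

The constant in the $\sqrt N$ rule depends on the data, and a filter that runs for long enough meets data of every kind. To our knowledge, it has not been asked whether the rule survives averaging over the observations, or what happens after the nudged particles take over.

### 1.2 Contribution

We answer both questions for linear-Gaussian models.

- First, we compute the exact exponent of the mean squared error (MSE) at any finite horizon, allowing partial observations and a general gain. The admissible budget is $M=N^{1/\lambda}$, up to the value $\sqrt N$. It is polynomially smaller than $\sqrt N$ whenever $\lambda>2$, and $\lambda$ is unbounded as the nudge becomes stronger.
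- Second, we prove matching upper and lower bounds that are uniform over time, for fully observed contracting signals. The likelihoods are not bounded away from zero, and the observations are not truncated.
- Finally, we give the mean-square stability threshold for every fixed $N$. With batch selection it depends only on the linear observer associated with the nudge. It does not depend on $N$, on $M\ge1$, or on whether the signal is stable. With independent selection the threshold is different.

Several ingredients are borrowed. The martingale decompositions are those of Del Moral (2004). Lemma 4 is a version of the normalised maximum likelihood bound of Shtarkov (1987). Chebyshev's inequality is used to control the selection step as in Caffarel et al. (2024). The stability criterion has the form familiar from jump linear systems (Costa et al., 2005). Kelly and Stuart (2016) compare particle filters with observers at fixed $N$, in the case where every particle is moved by the optimal proposal.

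### 1.3 Organisation

Section 2 describes the model and the algorithm. The results are stated in Section 3 and illustrated in Section 4. Section 5 concludes, and the proofs are in the appendices.

### 1.4 Notation

We write $(\varphi,\pi)=\int\varphi\,d\pi$. For a Markov kernel $\tau$, the function $\tau\varphi$ and the measure $\tau\pi$ are defined by $(\tau\varphi,\pi)=(\varphi,\tau\pi)$. The Euclidean, operator and supremum norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathrm{sr}$ is the spectral radius. The letter $c$ denotes a positive constant that may change from line to line, and $a\lesssim b$ means $a\le cb$. Terms $o(1)$ vanish as $N\to\infty$.

## 2 Background

### 2.1 State-space model

We consider
$$X_t=AX_{t-1}+W_t,\qquad Y_t=CX_t+V_t,\qquad t\ge1,\tag{1}$$
with $X_t\in\mathbb R^{d_x}$ and $Y_t\in\mathbb R^{d_y}$. The variables $X_0$, $W_t\sim\mathcal N(0,Q)$ and $V_t\sim\mathcal N(0,I)$ are independent, the law $\pi_0$ of $X_0$ is Gaussian, and $Q>0$.

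Let $\tau$ be the signal kernel and let $g_t(x)\le1$ be the $\mathcal N(Cx,I)$ density at $Y_t$. The optimal filter is $\pi_t$, the predictive measure is $\xi_t=\mathcal N(m_t,P_t)$, and $p$ denotes densities of the observations.

### 2.2 Nudged particle filter

The NuPF starts with $N$ independent draws $x_0^{(i)}$ from $\pi_0$. At time $t$ it performs four steps.

1. *Sampling.* Draw $\bar x_t^{(i)}\sim\tau(\cdot|x_{t-1}^{(i)})$ independently.
2. *Nudging.* Choose a set $\mathcal I_t$ of indices. Put $\tilde x_t^{(i)}=\alpha_t(\bar x_t^{(i)})$ for $i\in\mathcal I_t$, and $\tilde x_t^{(i)}=\bar x_t^{(i)}$ otherwise.
3. *Weighting.* Form the probability measure $\tilde\pi_t^N\propto\sum_ig_t(\tilde x_t^{(i)})\delta_{\tilde x_t^{(i)}}$.
4. *Resampling.* Draw $x_t^{(i)}$, $i\le N$, independently from $\tilde\pi_t^N$.

The empirical measures after steps 1, 2 and 4 are $\xi_t^N$, $\tilde\xi_t^N$ and $\pi_t^N$. Given the data and the algorithm up to the weighting at time $t-1$, the $\bar x_t^{(i)}$ are i.i.d. with law $\eta_t^N:=\tau\tilde\pi_{t-1}^N$. We set $\eta_1^N=\xi_1$.

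Put $\varepsilon=M/N$. In *batch* nudging, $\mathcal I_t$ is a uniformly chosen set of size $M$. In *independent* nudging, each index is included with probability $\varepsilon$. We use the relaxation operator
$$\alpha_t(x)=x+G(Y_t-Cx),\tag{2}$$
which multiplies the residual $Y_t-Cx$ by $D:=I-CG$.

**Assumption 1.** The matrix $D$ is invertible and $\rho:=\|D\|<1$.

A gradient step of size $\gamma$ on $\log g_t$ corresponds to $G=\gamma C^\top$. It satisfies Assumption 1 if $C$ has full row rank and $0<\gamma\|C\|^2<1$.

Our error criterion averages over both the data and the algorithm:
$$\mathrm{MSE}_t^N=\sup_{\|\varphi\|_\infty\le1}\mathbb E\big|(\varphi,\pi_t^N)-(\varphi,\pi_t)\big|^2 .$$

## 3 Analysis

Assumption 1 is in force whenever $\alpha_t$ is given by (2).

### 3.1 Nudging as a kicked model

For a set of times $\sigma$, let $\mathbb P^\sigma$ be the law of model (1) when the *kick* $GD^{-1}V_s$ is added to the state $X_s$ at each $s\in\sigma$. Let $p^\sigma$ be its observation density and $\nu_t^\sigma$ its optimal filter. Put $J=|\det D|^{-1}$.

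**Lemma 1.** *Let $\sigma\subset\{1,\dots,t\}$. Start from $\pi_0$ and, for $u=1,\dots,t$, apply $\tau$, then $\alpha_u$ if $u\in\sigma$, and then multiply by $g_u$. The resulting measure is $J^{|\sigma|}p^\sigma(Y_{1:t})\,\nu_t^\sigma$.*

*Proof.* Let $\bar X_s$ be the state before the kick. Since $CG+D=I$, we have $Y_s=C\bar X_s+D^{-1}V_s$. Hence $X_s=\alpha_s(\bar X_s)$, and the density of $Y_s$ given $\bar X_s$ is $J^{-1}g_s(\alpha_s(\bar X_s))$. ∎

Define
$$R_t^\sigma=J^{|\sigma|}\,p^\sigma(Y_{1:t})/p(Y_{1:t}),\qquad\text{so that}\quad\mathbb ER_t^\sigma=J^{|\sigma|}.$$
For $\sigma=\{s\}$ we write $R_{s,t}$ and $\nu_{s,t}$. Informally, $\varepsilon R_{s,t}$ is the relative weight at time $t$ of the descendants of the particles nudged at time $s$.

**Definition 1.** For $s\le t$, let $\lambda_{s,t}$ be the largest eigenvalue of $\mathrm{Cov}(Y_{1:t})^{-1}\mathrm{Cov}^{\{s\}}(Y_{1:t})$, where the second covariance is taken under $\mathbb P^{\{s\}}$. The *variance inflation* at time $t$ is $\lambda_t=\max_{s\le t}\lambda_{s,t}$.

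Thus $\lambda_t$ is the largest factor by which one kick can increase the variance of a linear statistic of the data. It always exceeds 1 (Lemma 2). We set
$$\kappa(\lambda)=\frac{\lambda}{\lambda-1},\qquad\chi(\lambda,\beta)=\min\{1,(1-\beta)\kappa(\lambda)\}.$$

### 3.2 Mean squared error

**Theorem 1.** *Let $A$ be invertible and $M=\lfloor N^\beta\rfloor$, with $0\le\beta\le1/2$. For batch or independent nudging, and every fixed $t$,*
$$\mathrm{MSE}_t^N=N^{-\chi(\lambda_t,\beta)+o(1)}.$$
*In particular, $\mathrm{MSE}_t^N=N^{-1+o(1)}$ if and only if $\beta\le1/\lambda_t$.*

See Appendix B for a proof. Invertibility is used only for the lower bound, which is attained by a fixed sine or cosine.

The mechanism is that $R_{s,t}$ has a power-law tail of index $\kappa(\lambda_{s,t})$. The nudged particles therefore take over with probability $\varepsilon^{\kappa+o(1)}$, which can be far larger than the squared bias $\varepsilon^2$ seen on typical data. This is consistent with the fixed-data bound of Akyildiz and Míguez (2020), whose constant is then not square integrable.

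The loss is caused by large displacements, as the next result shows.

**Proposition 1.** *Replace (2) by measurable maps $\alpha_t$, depending on $Y_t$, for which $|\alpha_t(x)-x|$ is bounded by a constant. If $M\le\sqrt N$, then $\mathrm{MSE}_t^N=N^{-1+o(1)}$ for every fixed $t$.*

The proof is also in Appendix B. The proposition covers clipped nudges. It also covers steps along $\nabla g_t$ rather than $\nabla\log g_t$, as in Algorithm 3 of Akyildiz and Míguez (2020).

### 3.3 Uniform convergence

**Assumption 2.** We have $C=I$ and $G=\gamma I$ with $0<\gamma<1$. The matrix $A$ is invertible and $\|A\|<1$. The Kalman filter starts in steady state, that is, $P_t=P$ for all $t\ge1$.

**Theorem 2.** *Let Assumption 2 hold, and use batch nudging with $M=\lfloor N^\beta\rfloor$, $0\le\beta\le1/2$. Then $\lambda:=\sup_t\lambda_t$ is finite and*
$$\sup_{t\ge1}\mathrm{MSE}_t^N=N^{-\chi(\lambda,\beta)+o(1)},\qquad\liminf_{t\to\infty}\mathrm{MSE}_t^N=N^{-\chi(\lambda,\beta)+o(1)}.$$

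See Appendix C for a proof. Over an infinite horizon takeovers keep occurring, so the proof has to show that the filter recovers from them quickly.

### 3.4 Stability for a fixed number of particles

In general the filter need not recover. Let $B=(I-GC)A$, which is the error matrix of the observer $x\mapsto\alpha_t(Ax)$. Let $q=\mathbb P(\mathcal I_t=\emptyset)$. Thus $q=0$ for batch nudging with $M\ge1$, $q=(1-\varepsilon)^N$ for independent nudging, and $q=1$ for the BPF. Let $\mu$ be the spectral radius of the map
$$\mathcal L(\Pi)=q\,A^\top\Pi A+(1-q)\,B^\top\Pi B$$
on symmetric matrices, and let $\hat x_t$ be the mean of $\pi_t^N$.

**Theorem 3.** *Let $(A,C)$ be detectable and fix any $N\ge1$.*

1. *If $\mu<1$, then $\sup_t\mathbb E|\hat x_t-X_t|^2<\infty$.*
2. *If $\mu>1$, then $t^{-1}\log\mathbb E|\hat x_t-X_t|^2\to\log\mu$.*
3. *For batch nudging with $M\ge1$ we have $\mu=\mathrm{sr}(B)^2$. If $\mathrm{sr}(B)>1$, then $t^{-1}\log|\hat x_t-X_t|\to\log\mathrm{sr}(B)$ almost surely.*

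See Appendix D for a proof. The proof of part 1 remains valid if the true $W_t,V_t$ are arbitrary sequences that are bounded in $L_2$ and independent of the algorithm's random draws. It therefore also gives robustness to model errors.

## 4 Examples

### 4.1 A scalar model

Take $C=1$, $A=0.8$, $Q=0.68$ and $\gamma=3/4$. Then $P=1$, and the kick is $3V_s$. It adds $3V_sh$ to the standardised innovations at times $s,s+1,\dots$, where $h=2^{-1/2}(1,\theta,\theta^2,\dots)$ and $\theta=0.4$. Without the kick, these innovations have covariance $f=2^{-1/2}(1,-\theta,-\theta^2,\dots)$ with $V_s$.

Their covariance under the kicked model is therefore $I+3(hu^\top+uh^\top)$, with $u=f+3h/2$. Consequently,
$$\lambda=1+3\big(h^\top u+|h||u|\big)=1+3\big(\tfrac{109}{84}+\tfrac{115}{84}\big)=9 .$$
With $M=\sqrt N$, the long-run MSE is $N^{-9/16+o(1)}$. The Monte Carlo exponent is retained only up to $M=N^{1/9}$.

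### 4.2 One particle that destroys a stable filter

Take
$$A=3\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad C=(1\ \ 0),\qquad G=\tfrac12C^\top .$$
Since $A^2=0$, the signal forgets its state in two steps, and the BPF has bounded error. The nudge is a gradient step that halves the residual, so it never decreases the likelihood. However, $B$ has the eigenvalue $-3/2$. Batch nudging of a single particle makes the error grow like $(3/2)^t$ almost surely, for every $N$.

### 4.3 Batch versus independent nudging

Take $C=1$, $A=3$, $\gamma=3/4$, $M=1$ and $N\ge2$. Batch nudging gives $\mu=9/16$ and is stable. Independent nudging gives $q\ge1/4$, hence $\mu\ge9/4$, and its mean squared tracking error diverges.

## 5 Conclusions

Uncorrected nudging lets a few particles occasionally replace the whole population. The frequency of this event is governed by $\lambda$ and determines how many particles can be nudged at no cost. In the long run, stability is decided by the observer matrix $B$. Both quantities can be computed before the filter is run, and neither is controlled by the requirement that nudging increase the likelihood.

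Our results are restricted to linear-Gaussian models. We have not determined the time-uniform exponent for partially observed or unstable signals. Theorem 3 leaves out the critical case $\mu=1$, and its bound in part 1 depends on $N$.

## Appendix A: Tails of the nudged weight

Let $z_u=(CP_uC^\top+I)^{-1/2}(Y_u-Cm_u)$. Under $\mathbb P$, these innovations are i.i.d. standard normal. Let $\Sigma_{s,t}$ be the covariance of $z=(z_s,\dots,z_t)$ under $\mathbb P^{\{s\}}$, and put $\Phi_{s,t}(z)=z^\top(I-\Sigma_{s,t}^{-1})z$.

**Lemma 2.**

(a) *We have $c^{-1}I\le\Sigma_{s,t}\le cI$, where $c$ depends only on $P_s$, $C$ and $G$. The rank of $\Sigma_{s,t}-I$ is at most $d_x+d_y$. The largest eigenvalue of $\Sigma_{s,t}$ is $\lambda_{s,t}>1$.*

(b) *$R_{s,t}=J(\det\Sigma_{s,t})^{-1/2}e^{\Phi_{s,t}(z)/2}$, and $\Phi_{s,t}$ depends non-trivially on $z_s$.*

(c) *For $1\le p<\kappa(\lambda_{s,t})$,*
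$$\mathbb ER_{s,t}^p=J^p\prod_l l^{(1-p)/2}\big(p-(p-1)l\big)^{-1/2}<\infty,$$
*where $l$ runs over the eigenvalues of $\Sigma_{s,t}$.*

(d) *If $A$ is invertible, there is a deterministic $\omega$ such that $\varphi(x)=e^{i\omega^\top x}$ satisfies $|(\varphi,\nu_{s,t})-(\varphi,\pi_t)|\ge c$ for all data. Here $\omega$ and $c$ may depend on $s$ and $t$.*

*Proof.* Under both laws, $z$ is the same linear function of $(X_s-m_s,V_s)$ and the later noises, and it is independent of $Y_{1:s-1}$. The kick only changes the covariance of $(X_s-m_s,V_s)$, which is nondegenerate in both cases. This gives the bounds and the rank in (a).

The map $Y_{1:t}\mapsto z_{1:t}$ is affine and invertible, which identifies $\lambda_{s,t}$ and gives the formula in (b). Under $\mathbb P^{\{s\}}$, the covariance of $Y_s-Cm_s$ is
$$CP_sC^\top+D^{-1}D^{-\top}>CP_sC^\top+I .$$
So the first diagonal block of $\Sigma_{s,t}$ exceeds $I$, and $\lambda_{s,t}>1$. If $\Phi_{s,t}$ did not depend on $z_s$, this block would equal $I$. Part (c) is a Gaussian integral.

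For (d), note that $\nu_{s,t}$ is obtained by running the Kalman recursion from the image of $\xi_s$ under $\alpha_s$. The covariance of this image has determinant $(\det D)^2\det P_s<\det P_s$. The covariance updates $\Pi\mapsto(\Pi^{-1}+C^\top C)^{-1}$ and $\Pi\mapsto A\Pi A^\top+Q$ are injective. Hence $\nu_{s,t}$ and $\pi_t$ have different deterministic covariances, and the moduli of their characteristic functions differ at some $\omega$. ∎

The next lemma produces data on which one nudging time dominates all the others.

**Lemma 3.** *Let $\mathcal J$ be a finite set of pairs $s\le t$, and let $z$ collect the innovations they involve. Let $\kappa'>\kappa(\max_{\mathcal J}\lambda_{s,t})$ and $0<\delta<1$. There are $(s_*,t_*)\in\mathcal J$, $\delta'>0$ and events $\mathcal A_N$, determined by $z$, with $\mathbb P(\mathcal A_N)\ge\varepsilon^{\kappa'}$ for large $N$. On these events, $|z|\lesssim\sqrt{\log N}$ and, for pairs in $\mathcal J$,*
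$$\varepsilon R_{s_*,t_*}=\varepsilon^{\delta+o(1)},\qquad\varepsilon R_{s,t}\le\varepsilon^{\delta+o(1)},\qquad\varepsilon R_{s,t_*}\le\varepsilon^{\delta+\delta'}\ \ (s\ne s_*).$$

*Proof.* The maximum of $\Phi_{s,t}$ on the unit sphere is $1/\kappa(\lambda_{s,t})$. By Lemma 2(b), the forms with the same $t$ and different $s$ are distinct. So there is a unit vector $v$ at which they take distinct values and at which $\Phi_*:=\max_{\mathcal J}\Phi_{s,t}(v)>1/\kappa'$. Let $(s_*,t_*)$ attain this maximum, and put
$$h=\frac{(1-\delta)\log(1/\varepsilon)}{\Phi_*},\qquad\mathcal A_N=\{|z-\sqrt{2h}\,v|\le1\}.$$
Then $\mathbb P(\mathcal A_N)=e^{-h+o(h)}$, and $\log R_{s,t}=h\Phi_{s,t}(v)+O(\sqrt h)$ on $\mathcal A_N$. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 1

In this appendix, constants may depend on $t$. We take $N\ge4$, so that $\varepsilon\le1/2$.

**Resampling.** For real or complex $\varphi$, the last resampling step adds to the MSE of $\tilde\pi_t^N$ the expectation of
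$$N^{-1}\big[(|\varphi|^2,\tilde\pi_t^N)-|(\varphi,\tilde\pi_t^N)|^2\big].$$
This is at most $1/N$ when $\|\varphi\|_\infty\le1$. Now take $\varphi(x)=e^{ix_1}$, for which $|(\varphi,\pi_t)|$ is a constant smaller than 1. Either $|(\varphi,\tilde\pi^N_t)|$ is bounded away from 1, or $(\varphi,\tilde\pi^N_t)$ is bounded away from $(\varphi,\pi_t)$. Considering real and imaginary parts, we obtain
$$\mathrm{MSE}_t^N\gtrsim1/N.\tag{3}$$
It remains to study $\tilde\pi_t^N$.

**Comparison with the implicit model.** Let $\tau_s^\varepsilon$ be the kernel that applies $\tau$ and then, with probability $\varepsilon$, the map $\alpha_s$. Put $w=\varepsilon/(1-\varepsilon)$. By Lemma 1, the filter and the evidence associated with these kernels are
$$\pi_t^\varepsilon=\frac{\sum_\sigma w^{|\sigma|}R_t^\sigma\nu_t^\sigma}{\sum_\sigma w^{|\sigma|}R_t^\sigma},\qquad p_\varepsilon=(1-\varepsilon)^tp(Y_{1:t})\sum_\sigma w^{|\sigma|}R_t^\sigma\ge2^{-t}p(Y_{1:t}).$$

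Fix the data and let $\|\varphi\|_\infty\le1$. Define
$$F_t^\varphi=g_t\varphi,\qquad F_s^\varphi=g_s\,\tau_{s+1}^\varepsilon F_{s+1}^\varphi,\qquad Z_s=\prod_{u<s}(g_u,\tilde\xi_u^N).$$
For both selection schemes, $Z_s(F_s^\varphi,\tilde\xi_s^N)$ is a martingale in $s$ with mean $p_\varepsilon(\varphi,\pi_t^\varepsilon)$. We have $Z_s\le1$ and $|F_s^\varphi|\le F_s^1\le1$. So its $s$-th increment has variance at most
$$N^{-1}\mathbb E\big[Z_s(F_s^1,\tilde\xi_s^N)\,\big|\,Y_{1:t}\big]=p_\varepsilon/N .$$
Applying this to $\varphi$ and to $1$, the conditional second moment of $(\varphi,\tilde\pi_t^N-\pi_t^\varepsilon)$ is at most $\min\{4,4t/(Np_\varepsilon)\}$. Averaging over the Gaussian data gives
$$\mathbb E|(\varphi,\tilde\pi_t^N-\pi_t^\varepsilon)|^2\lesssim\int\min\{p(y),1/N\}\,dy=N^{-1+o(1)}.$$

**Reduction to single nudges.** The terms with $|\sigma|\ge2$ have total weight $\Theta$ with $\mathbb E\Theta\lesssim\varepsilon^2\le1/N$. Deleting them changes $(\varphi,\pi_t^\varepsilon)$ by at most $2\min\{1,\Theta\}$, whose second moment is $O(1/N)$. Up to a remainder with second moment at most $N^{-1+o(1)}$, the error $(\varphi,\tilde\pi_t^N-\pi_t)$ therefore equals
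$$\Psi(\varphi)=\frac{\sum_{s\le t}wR_{s,t}\,(\varphi,\nu_{s,t}-\pi_t)}{1+\sum_{s\le t}wR_{s,t}} .$$

**Upper bound.** Write $\kappa=\kappa(\lambda_t)$. We have $|\Psi|\le2\min\{1,\sum_swR_{s,t}\}$. By Lemma 2(c), $\mathbb E|\Psi|^2\lesssim\varepsilon^{\min\{p,2\}}$ for every $1\le p<\kappa$. Since $\varepsilon^2\le1/N$, the upper bound follows.

**Lower bound.** By (3), we may assume $(1-\beta)\kappa<1$. Choose $\kappa'>\kappa$ and $\delta>0$ with $(1-\beta)(\kappa'+2\delta)<1$. Apply Lemma 3 to $\mathcal J=\{(s,t):s\le t\}$, and take $\varphi$ from Lemma 2(d) for the pair $(s_*,t)$. On $\mathcal A_N$ we have $|\Psi(\varphi)|\ge\varepsilon^{\delta+o(1)}$. Hence
$$\mathbb E|\Psi(\varphi)|^2\ge\varepsilon^{\kappa'+2\delta+o(1)},$$
which dominates the remainder. Letting $\kappa'\downarrow\kappa$ and $\delta\downarrow0$ proves Theorem 1. ∎

**Proof of Proposition 1.** Define $R_t^\sigma\nu_t^\sigma$ as the measure constructed in Lemma 1, divided by $p(Y_{1:t})$, with $\nu_t^\sigma$ a probability measure. Then $R_t^\sigma=\mathbb E[e^\Lambda|Y_{1:t}]$, where $\Lambda$ is the change in the joint log-density of $(X_{0:t},Y_{1:t})$ when the nudges are inserted.

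This log-density is quadratic and the displacements are bounded, so $|\Lambda|\lesssim1+|X_{0:t}|+|Y_{1:t}|$. Every $R_t^\sigma$ thus has finite moments of all orders. The upper bound above applies with $p=2$, and (3) still holds. ∎

## Appendix C: Proof of Theorem 2

Put $d=d_x=d_y$ and $L=\|A\|$. Let $n=\lceil c\log N\rceil$, where $c\ge3$ is so large that $L^n\le N^{-13}$. Throughout, $N$ is large, estimates are uniform in the time indices, and ranges of times are intersected with $\{1,2,\dots\}$. We drop the superscript $N$ from $\eta^N$, $\tilde\xi^N$ and $\tilde\pi^N$.

Let $\mathcal F_r$ be generated by $Y_{1:r}$ and the algorithm up to the weighting at time $r$. Let $\mathcal H_r$ be generated by $\mathcal F_r$ and all the data.

In steady state, $\Sigma_{s,t}$ depends only on $t-s$. With $\kappa=\kappa(\lambda)$, Lemma 2 gives $\lambda<\infty$ and
$$\sup_{s\le t}\mathbb ER_{s,t}^p<\infty\qquad(1\le p<\kappa).\tag{4}$$

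### C.1 Estimates on the data

Define
$$K_{t,t}\varphi=\frac{g_t\varphi}{(g_t,\xi_t)},\qquad K_{s,t}\varphi=\frac{g_s\,\tau K_{s+1,t}\varphi}{(g_s,\xi_s)},\qquad H_{s,t}=K_{s,t}1 .$$
Thus $H_{s,t}(x)=p(Y_{s:t}|X_s=x)/p(Y_{s:t}|Y_{1:s-1})$, and
$$(K_{s,t}\varphi,\xi_s)=(\varphi,\pi_t),\qquad((K_{s,t}\varphi)\circ\alpha_s,\xi_s)=R_{s,t}(\varphi,\nu_{s,t}).$$
We also put
$$S_{s,t}=\sup_x(1+|x-Y_s|)H_{s,t}(x)\ge1,\qquad U_{s,t}=S_{s,t}+\sum_{u=s-n}^{s-1}\|K_{u,s-1}\tau(H_{s,t}\circ\alpha_s)\|_\infty .$$

**Lemma 4.** *Let $S$ be either $S_{u,t}$ or the term of index $u$ in the last sum. Then*
$$\mathbb E\big[S\,1_{\{|z_u|\le\log N\}}\,\big|\,Y_{1:u-1}\big]\lesssim(\log N)^d .$$
*Consequently, $\mathbb E\min\{1,U_{s,t}/N\}\le N^{-1+o(1)}$.*

*Proof.* Multiply the function whose supremum is $S$ by $p(y_{u:t}|Y_{1:u-1})$. The result is at most a constant times
$$(1+|x-y_u|)\,g_u(x)\int\tau(dx'|x)\,k(y_{u+1:t}|x').$$
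Here $k$ is a conditional probability density, of the original model or, by Lemma 1, of the kicked model. If $t=u$, the integral is absent.

Since $|x'-Ay_u|\le|x'-Ax|+L|x-y_u|$, this expression is bounded, uniformly in $x$, by a multiple of
$$\int e^{-c|x'-Ay_u|^2}k(y_{u+1:t}|x')\,dx' .$$
Integrate over $y_{u+1:t}$, and then over the ellipsoid $|z_u|\le\log N$. The last claim follows because $\mathbb P(|z_u|>\log N)$ decays faster than any power of $N$. ∎

**Lemma 5.** *Restart the Kalman filter at time $s$ from a Gaussian posterior with covariance at most $I$, whose mean differs from that of $\pi_s$ by $h$. At time $t$, its covariance differs from that of $\pi_t$ by $O(L^{2(t-s)})$. Its mean differs by $O\big(L^{t-s}(|h|+\max_{s\le u\le t}|z_u|)\big)$.*

*Proof.* Given a previous mean $m$ and a predictive covariance $\Pi$, the update has covariance $I-(I+\Pi)^{-1}$ and mean $Y_u-(I+\Pi)^{-1}(Y_u-Am)$. Since $\|(I+\Pi)^{-1}\|\le1$, covariance differences contract by $L^2$ at each step. Mean differences contract by $L$, and receive at time $u$ an input of size $O(L^{2(u-s)}|z_u|)$. Summing these inputs gives the claim. ∎

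Call time $s$ *calm* if $|z_u|\le\log N$ and $S_{s,u}\le N^4$ for all $u\in[s,s+n)$. By Lemma 4, this fails with probability at most $N^{-3}$ given $Y_{1:s-1}$.

The ratio $K_{s,t}\varphi(x)/H_{s,t}(x)$ is the mean of $\varphi$ under the filter restarted from $\delta_x$. For $t>s$ its covariance is bounded below, so its total variation distance from $\pi_t$ is bounded by a multiple of the differences in Lemma 5. Also $|h|\le|x-Y_s|+|z_s|$. Therefore, for calm $s$ and $t=s+n-1$,
$$\|K_{s,t}\varphi-(\varphi,\pi_t)H_{s,t}\|_\infty\le N^{-8}\|\varphi\|_\infty.\tag{5}$$
Taking $\varphi=\tau H_{s+n,t'}$, we see that if $s$ and $s+n$ are calm, then
$$\|H_{s,t'}-H_{s,s+n-1}\|_\infty\le N^{-4}\qquad(s+n\le t'<s+2n).\tag{6}$$

### C.2 Regular steps

Put
$$a_{s,t}=(H_{s,t},\eta_s),\qquad b_{s,t}=(H_{s,t},\tilde\xi_s),\qquad\Gamma_{r,s}=\prod_{u=r}^{s-1}b_{u,u},$$
with $a_{s,s-1}=1$. For $s<t$ we have $(K_{s,t}\varphi,\tilde\xi_s)=b_{s,s}(K_{s+1,t}\varphi,\eta_{s+1})$. Telescoping gives
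$$\Gamma_{r,t+1}(\varphi,\tilde\pi_t)=(K_{r,t}\varphi,\eta_r)+\sum_{s=r}^t\Gamma_{r,s}(K_{s,t}\varphi,\tilde\xi_s-\eta_s),\tag{7}$$
$$\Gamma_{r,s}\,a_{s,t}=a_{r,t}\prod_{u=r}^{s-1}\frac{b_{u,t}}{a_{u,t}}\qquad(r<s\le t+1).\tag{8}$$

Call step $s$ *regular* if, for all $t\in[s,s+n)$,
$$a_{s,t}\ge1/N\qquad\text{and}\qquad|b_{s,t}/a_{s,t}-1|\le1/(100n).$$

**Lemma 6.** *Let $r<s\le r+n$ and $t\in[s,s+n)$. Suppose that steps $r,\dots,s-1$ are regular and times $r,\dots,s+n$ are calm. Then $\Gamma_{r,s}/a_{r,s-1}$ and $a_{s,t}a_{r,s-1}/a_{r,t}$ lie in $[0.9,1.1]$. If $r=\max\{1,s-n\}$, then also $a_{s,t}\in[1/2,2]$.*

*Proof.* By regularity and (6), each factor in the product in (8) is within $1/(50n)$ of 1. Apply (8) with horizons $s-1$ and $t$ to obtain the first claim. For the second, if $r=s-n$, then $a_{r,t}/a_{r,s-1}=1+O(N^{-3})$ by (6). If $r=1$, both terms equal 1. ∎

Let $\mathcal G_s\in\mathcal H_{s-1}$ be the event that all steps in $[s-2n,s)$ are regular and all times in $[s-2n,s+n]$ are calm. On $\mathcal G_s$, Lemma 6 gives
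$$a_{u,t}\in[\tfrac12,2],\qquad\Gamma_{r,u}\in[\tfrac13,3]\qquad(s-n\le r\le u\le s,\ \ u\le t<u+n).\tag{9}$$

**Lemma 7.** *Let $t\in[s,s+n)$, and let $\varphi$ be bounded by 2 and possibly depend on the data. On $\mathcal G_s$,*
$$(K_{s,t}\varphi,\tilde\xi_s-\eta_s)=\theta_s\,\varepsilon R_{s,t}(\varphi,\nu_{s,t})+\Delta,$$
*where $\theta_s\in[1/2,2]$ does not depend on $\varphi$, and*
$$\mathbb E\big[\min\{1,|\Delta|^2\};\ \mathcal G_s,\ \varepsilon R_{s,t}\le1\big]\le N^{-1+o(1)}.$$

*Proof.* Condition on data for which $\varepsilon R_{s,t}\le1$ and $U:=U_{s,t}\le N$. By Lemma 4, it suffices to show that $\Delta1_{\mathcal G_s}$ has conditional second moment $O(U/N)$.

Put $F=K_{s,t}\varphi$ and $\psi=\tau(F\circ\alpha_s)$, so that $(F\circ\alpha_s,\eta_s)=(\psi,\tilde\pi_{s-1})$. Apply (7) to $\psi$, from $r=\max\{1,s-n\}$ to $s-1$. By (5), the initial term is
$$a_{r,s-1}R_{s,t}(\varphi,\nu_{s,t})+O(N^{-7}),$$
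with no error if $r=1$. For any bounded $f$, the $L_2$ norm of $(f,\tilde\xi_u-\eta_u)$ is at most $(N^{-1/2}+2\varepsilon)\|f\|_\infty$. Using (9) and $\varepsilon\le N^{-1/2}$, we obtain
$$\varepsilon(F\circ\alpha_s,\eta_s)=\theta_s\,\varepsilon R_{s,t}(\varphi,\nu_{s,t})+O(U/N)\quad\text{in }L_2\text{ on }\mathcal G_s,\tag{10}$$
where $\theta_s=a_{r,s-1}/\Gamma_{r,s}$. For $s=1$, this holds exactly with $\theta_1=1$.

Given $\mathcal H_{s-1}$ and $\mathcal I_s$, the variable $(F,\tilde\xi_s-\eta_s)$ has mean $\varepsilon(F\circ\alpha_s,\eta_s)-\varepsilon(F,\eta_s)$. By (9), the last term is $O(N^{-1/2})$. Its variance is at most
$$\frac{4S_{s,t}}N\big[a_{s,t}+\varepsilon(H_{s,t}\circ\alpha_s,\eta_s)\big].$$
By (9), and by (10) with $\varphi=1$, the bracket has bounded mean on $\mathcal G_s$. This proves the claim. ∎

### C.3 Recovery

Put $\ell=6n^2$.

**Lemma 8.** *If $T>\ell$, then with probability $1-O(N^{-2})$ the event $\mathcal G_s$ holds for some $s\in[T-\ell,T-n]$.*

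*Proof.* Put $v_u^2=(|\cdot-Y_u|^2,\tilde\pi_u)$. Nudging reduces $|x-Y_u|$, and the weights decrease with this distance. Chebyshev's sum inequality therefore gives $v_u^2\le(|\cdot-Y_u|^2,\xi_u^N)$. Moreover, $|Y_u-AY_{u-1}|\lesssim|z_u|+|z_{u-1}|$. By Minkowski's inequality,
$$\|v_u\|_2\le L\|v_{u-1}\|_2+c\big(1+\|z_u\|_2+\|z_{u-1}\|_2\big),$$
both for ordinary $L_2$ norms and for norms conditional on $\mathcal F_r$, $r<u$. In particular, $\mathbb P(v_r+|z_r|>N^2)\lesssim N^{-4}$.

We claim that
$$\mathbb P(\mathcal G_{r+3n+1}|\mathcal F_r)\ge\tfrac12\quad\text{on }\{v_r+|z_r|\le N^2\}.\tag{11}$$

Put $r'=r+n+1$. On the stated event, the conditional $L_2$ norm of $v_{r'-1}$ is bounded. Also, $X_{r'}-AY_{r'-1}=W_{r'}-AV_{r'-1}$ is independent of $\mathcal F_r$. With conditional probability at least $0.9$, both quantities are bounded by a constant. In that case the density of $\eta_{r'}$ at the true state satisfies $\eta_{r'}(X_{r'})\ge c_0$, for a constant $c_0>0$.

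Given $\mathcal F_{r'-1}$, the state $X_{r'}$ has law $\xi_{r'}$, whose density is bounded. The variable $a_{r',t}$ is the likelihood ratio of $Y_{r':t}$ between the initial laws $\eta_{r'}$ and $\xi_{r'}$. Changing the initial law to $\eta_{r'}$ gives
$$\mathbb P\big(a_{r',t}<x,\ \eta_{r'}(X_{r'})\ge c_0\,\big|\,\mathcal F_{r'-1}\big)\lesssim x\qquad(x>0).$$
Combining this with Lemma 4, the following $\mathcal H_{r'-1}$-measurable conditions hold together with conditional probability at least $0.9-o(1)$:

- $a_{r',t}\ge N^{-1/10}$ for all $t\in[r',r'+2n)$;
- $S_{s,t}\le N^{1/10}$ for all $s\in[r',r'+2n)$ and $t\in[s,s+n)$;
- all times in $[r',r'+3n]$ are calm.

Assume these conditions, and suppose that steps $r',\dots,s-1$ are regular, where $r'\le s<r'+2n$. Lemma 6 gives $a_{s,t}\ge N^{-1/5}/2$ for $t\in[s,s+n)$.

Given $\mathcal H_{s-1}$, the difference $b_{s,t}-a_{s,t}$ is the sum of two terms. The first is centred, with variance at most $S_{s,t}a_{s,t}/N$. The second is bounded by $\varepsilon S_{s,t}\le N^{-2/5}$. By Chebyshev's inequality, step $s$ is irregular with probability $O(n^3N^{-7/10})$. A union bound over $s$ proves (11).

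The event in (11) belongs to $\mathcal F_{r+5n}$. Apply (11) at $r=T-\ell+5nj$ for $0\le j<n$. All $n$ trials fail with probability at most $2^{-n}+O(nN^{-4})=O(N^{-2})$. ∎

### C.4 Expansion of the error and upper bound

Fix $T$. Let $\mathcal S$ be the event that $\varepsilon R_{s,t}\le n^{-2}$ for all $s\in[T-\ell,T]$ and $t\in[s,s+n)$. Put $r=\max\{1,T-n+1\}$ and $\mathcal G=\bigcap_{s=r}^{T+1}\mathcal G_s$.

For $s\in[T-\ell,T]$, Lemma 7 with $\varphi=1$ and (9) give
$$\mathbb P(\mathcal S,\ \mathcal G_s,\ \text{step }s\text{ irregular})\le N^{-1+o(1)}.$$
If $\mathcal G_s$ holds, step $s$ is regular and time $s+n+1$ is calm, then $\mathcal G_{s+1}$ holds. We start this induction from Lemma 8 if $T>\ell$. Otherwise we start from $\mathcal G_1$, which only requires calm times. A union bound gives
$$\mathbb P(\mathcal S\setminus\mathcal G)\le N^{-1+o(1)}.$$

Now let $\|\varphi\|_\infty\le1$, and apply (7) to $\varphi-(\varphi,\pi_T)$. On $\mathcal G$, the initial term is $O(N^{-8})$ by (5), or zero if $r=1$. Lemma 7 and (9) yield
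$$(\varphi,\tilde\pi_T-\pi_T)=\sum_{s=r}^T\theta'_s\,\varepsilon R_{s,T}\,(\varphi,\nu_{s,T}-\pi_T)+\Delta',\tag{12}$$
where $\theta_s'\in[1/18,18]$ does not depend on $\varphi$, and
$$\mathbb E\big[\min\{1,|\Delta'|^2\};\mathcal S\big]\le N^{-1+o(1)}.$$
Outside $\mathcal G$ we take $\theta'_s=1$ and let (12) define $\Delta'$.

By (4), for $1\le p<\kappa$, both $\mathbb P(\mathcal S^c)$ and $\mathbb E\min\{1,\sum_s\varepsilon R_{s,T}\}^2$ are at most $N^{o(1)}\varepsilon^{\min\{p,2\}}$. Together with the resampling term, this proves the upper bound uniformly in $T$.

### C.5 Lower bound

In steady state, (3) holds uniformly in $t$. So we may assume $(1-\beta)\kappa<1$. Choose $\kappa'>\kappa$ and $\delta>0$ with $(1-\beta)(\kappa'+2\delta)<1$. Then choose $k$ with $\kappa(\lambda_{s,s+k})<\kappa'$.

Apply Lemma 3 to all pairs in a block $[r_0,r_0+k]$, and put $T=t_*$. By translating the block, $T$ can be any time larger than $\ell$. We must control the weights that involve times outside the block.

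*Before the block.* With probability $1-o(1)$, and independently of $\mathcal A_N$,
$$R_{s,t}\le n^5\quad\text{and}\quad|z_s|\le n^{1/4}\qquad\text{for all }T-\ell\le s\le t<r_0 .$$
The first bound follows from Markov's inequality, because there are $O(n^4)$ pairs.

*Old nudges inside the block.* Let $T-\ell\le s<r_0\le t\le r_0+k$. The covariance $(\rho^{-2}P^{-1}+I)^{-1}$ of $\nu_{s,s}$ is smaller than that of $\pi_s$. The Kalman recursion preserves this order. The two means differ by $O(|z_s|)$ at time $s$, and hence by $O(n^{1/4})$ at time $r_0-1$, by Lemma 5.

It follows that, under $\mathbb P^{\{s\}}$ and given $Y_{1:r_0-1}$, the vector $z=(z_{r_0},\dots,z_t)$ is Gaussian with mean $h=O(n^{1/4})$ and covariance at most $I$. This covariance is at least $c^{-1}I$ by Lemma 2(a). On $\mathcal A_N$, therefore,
$$R_{s,t}/R_{s,r_0-1}\lesssim e^{(|z|^2-|z-h|^2)/2}\le e^{|h||z|}\le e^{cn^{3/4}}=N^{o(1)}.$$

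*After the block.* For $s\le T$ and $t>r_0+k$, the ratio $R_{s,t}/R_{s,r_0+k}$ has mean 1 given $Y_{1:r_0+k}$. With conditional probability $1-o(1)$, all such ratios relevant to $\mathcal S$ are at most $n^5$.

We have obtained an event $\mathcal A'\subset\mathcal A_N\cap\mathcal S$ with $\mathbb P(\mathcal A')\ge\varepsilon^{\kappa'}/2$. On this event, $\varepsilon R_{s_*,T}=\varepsilon^{\delta+o(1)}$, and every other weight in (12) is smaller by a fixed power of $\varepsilon$.

Take $\varphi$ from Lemma 2(d) for the pair $(s_*,T)$, and apply (12) to its real and imaginary parts. On $\mathcal A'$, the sum in (12) has modulus at least $\varepsilon^{\delta+o(1)}$. Hence
$$\mathrm{MSE}_T^N\ge\varepsilon^{\kappa'+2\delta+o(1)}-N^{-1+o(1)}\qquad\text{for all }T>\ell .$$
The first term dominates. Letting $\kappa'\downarrow\kappa$ and $\delta\downarrow0$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

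In this appendix, constants may depend on $N$. By detectability, there are a matrix $G_0$ and a norm $|\cdot|_*$ in which $(I-G_0C)A$ has operator norm $\theta<1$. Put
$$e_t=x_t^{(1)}-X_t,\qquad\mathsf d_t=\max_{i,j}|x_t^{(i)}-x_t^{(j)}|_* .$$
Then $\hat x_t-X_t=e_t+O(\mathsf d_t)$. We show that $e_t$ follows a linear recursion with an input of size $\mathsf d_{t-1}$, and that $\mathsf d_t$ is much smaller than $e_t$ when $e_t$ is large.

At time $t$, let $r^{(i)}$ and $\tilde r^{(i)}$ be the residuals before and after nudging, and put $\underline r=\min_i|\tilde r^{(i)}|$. Call $i$ a *survivor* if it is drawn during resampling. A given draw selects $i$ with probability at most $e^{-(|\tilde r^{(i)}|^2-\underline r^2)/2}$. Hence the maximum $\zeta'_t$ of $|\tilde r^{(i)}|-\underline r$ over the survivors has uniformly Gaussian tails. Put
$$\zeta_t=1+|W_t|+|V_t|+\max_i|\bar x_t^{(i)}-Ax_{t-1}^{(i)}|+\zeta_t' .$$
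Its second moment, given the past, is bounded.

**The error follows the observer.** Let $B_t=A$ if $\mathcal I_t=\emptyset$, and $B_t=B$ otherwise. We claim that, for every $i$,
$$x_t^{(i)}-X_t=B_te_{t-1}+O(\mathsf d_{t-1}+\zeta_t).\tag{13}$$
Up to errors of this size, every sampled particle has error $Ae_{t-1}$ and residual $-CAe_{t-1}$. This proves (13) when $\mathcal I_t=\emptyset$, and also for nudged survivors.

Suppose that $i$ survives without being nudged, while some $j$ is nudged. Then $|r^{(i)}|\le\rho|r^{(j)}|+\zeta_t$, so that $(1-\rho)|CAe_{t-1}|\lesssim\mathsf d_{t-1}+\zeta_t$. Since $A-B=GCA$, (13) holds in this case too.

**The cloud is small.** A survivor satisfies $|r^{(i)}|\lesssim\underline r+\zeta_t$, because $D$ is invertible. Using $r^{(i)}=V_t-C(\bar x_t^{(i)}-X_t)$, we find
$$\tilde x_t^{(i)}-X_t=(I-G_0C)A(x_{t-1}^{(i)}-X_{t-1})+O(\underline r+\zeta_t).$$
Taking differences between survivors gives
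$$\mathsf d_t\le\theta\,\mathsf d_{t-1}+c\,\zeta_t+c\,\underline r\,1_{\{\mathsf d_t>0\}}.\tag{14}$$

If $\mathsf d_t>0$, an index other than the best one has been drawn. Put $l_i=|\tilde r^{(i)}|$. Given the nudged particles and the data, the mean of $\underline r^21_{\{\mathsf d_t>0\}}$ is therefore at most
$$N\sum_{i\ne j}l_i^2\,e^{-l_i|l_j-l_i|/2}.$$

Now condition on the past, $W_t$, $V_t$, $\mathcal I_t$ and $l_i$. The vector $\tilde r^{(j)}$ is Gaussian, with covariance $CQC^\top$ or $DCQC^\top D^\top$. Both are nondegenerate, since $CG=I-D$ is invertible.

The density of $l_j$ is then bounded, uniformly in the mean of $\tilde r^{(j)}$. Indeed, spheres have uniformly bounded area in each unit cube, and the suprema of the Gaussian density over these cubes have a uniformly bounded sum. Each term above thus has conditional mean $O(l_i)$. Consequently,
$$\mathbb E\big[\underline r^21_{\{\mathsf d_t>0\}}\big]\lesssim1+\mathbb E|e_{t-1}|+\mathbb E\,\mathsf d_{t-1}.\tag{15}$$

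**Part 1 and the upper bound in part 2.** For $\mu'>\mu$, the matrix $\Pi=\sum_{k\ge0}(\mu')^{-k}\mathcal L^k(I)$ is positive definite and satisfies $\mathcal L(\Pi)\le\mu'\Pi$. Put $E_t=(\mathbb E\,e_t^\top\Pi e_t)^{1/2}$ and $\bar{\mathsf d}_t=(\mathbb E\,\mathsf d_t^2)^{1/2}$. Since $B_t$ is independent of $e_{t-1}$, (13)–(15) give
$$E_t\le\sqrt{\mu'}\,E_{t-1}+c(1+\bar{\mathsf d}_{t-1}),\qquad\bar{\mathsf d}_t\le\theta\,\bar{\mathsf d}_{t-1}+c\,(1+E_{t-1}+\bar{\mathsf d}_{t-1})^{1/2}.$$
Let $\varrho>\max\{\sqrt{\mu'},\theta\}$. For $k$ large enough, $h_t=E_t+k\,\bar{\mathsf d}_t$ satisfies $h_t\le\varrho h_{t-1}+c$. This proves part 1. If $\mu>1$, it shows that for every $\varrho>\sqrt\mu$,
$$h_t\lesssim(1+h_0)\varrho^t,\qquad\bar{\mathsf d}_t\lesssim\bar{\mathsf d}_0+(1+h_0)^{1/2}\varrho^{t/2}.\tag{16}$$

**The lower bound in part 2.** The map $\mathcal L$ preserves the cone of positive semidefinite matrices. By the Perron–Frobenius theorem for cones, $\mathcal L(\Pi_*)=\mu\Pi_*$ for some nonzero $\Pi_*\ge0$. Put $E_t^*=(\mathbb E\,e_t^\top\Pi_*e_t)^{1/2}$. By (13),
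$$E_t^*\ge\sqrt\mu\,E_{t-1}^*-c(1+\bar{\mathsf d}_{t-1}).$$
Start from a configuration with diameter zero and error $e$, and choose $\sqrt\mu<\varrho<\mu$ in (16). Then
$$\mu^{-t/2}E_t^*\ge|\Pi_*^{1/2}e|-c(1+|e|)^{1/2},\qquad\bar{\mathsf d}_t=o(\mu^{t/2}).$$

The first lower bound is positive on a nonempty open set of values of $e$. At time 1, the algorithm reaches such a configuration with positive probability. Indeed, $\det(I-GC)=\det D\ne0$, so $\tilde x_1^{(1)}-X_1$ has a positive density, and all $N$ draws may select this particle. Part 2 follows.

**Part 3.** Here $B_t=B$ and $\mu=\mathrm{sr}(B)^2$. By (13), $\mathsf d_t\le c(\mathsf d_{t-1}+\zeta_t)$. Moreover, whatever has happened before resampling, $\mathsf d_t=0$ with probability at least $N^{-N}$. Choose $p\in(0,1)$ such that $c^p(1-N^{-N})<1$. Then
$$\sup_t\mathbb E\,\mathsf d_t^p\lesssim1+\mathbb E\,\mathsf d_0^p,\tag{17}$$
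uniformly in the initial error.

Let $w^*B=bw^*$, where $w\ne0$ and $|b|=\mathrm{sr}(B)>1$. If $\mathsf d_0=0$, then $\sum_t|b|^{-t}(\mathsf d_{t-1}+\zeta_t)$ has a bounded $p$-th moment by (17). By (13), there is therefore a constant $R_0$ with the following property. From any configuration with diameter zero and $|w^*e|\ge R_0$, the sequence $b^{-t}w^*e_t$ converges to a nonzero limit with probability at least $1/2$.

Such a configuration is reached in one step, from any state, with probability bounded below. To see this, condition on everything before resampling except $W_t$ and the quantities computed from it. Each $\tilde x_t^{(i)}-X_t$ is an affine function of $W_t$, with invertible linear part $-I$ or $-(I-GC)$. The values of $W_t$ for which some $|w^*(\tilde x_t^{(i)}-X_t)|<R_0$ thus lie in $N$ slabs of bounded width. These cover at most half of a fixed large ball, on which the density of $W_t$ is bounded below. The cloud then collapses with probability at least $N^{-N}$.

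Hence the event $\{\liminf_t|b|^{-t}|w^*e_t|>0\}$ has conditional probability bounded below at every time. By Lévy's zero–one law, it has probability one. By (17) and the Borel–Cantelli lemma, $\mathsf d_t$ grows subexponentially, which gives the almost sure lower bound. The matching upper bound follows from (16) and the Borel–Cantelli lemma. ∎
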